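\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\tilde{O}}

\title{Space Bounds for Planted Biclustering in Edge Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Neumann and Miettinen recover $k$ planted right-side clusters of size at most
$s$ from a random bipartite graph in $O(ks)$ words of space, provided that each
of the $m$ left-side vertices arrives with all of its edges. They leave open the
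case in which edges arrive separately. We show that their guarantee does not
extend to this case. Let the left clusters have size at least $\ell$, and let
any two right clusters differ in at least $\gamma s$ vertices, for a constant
$0<\gamma<2$. Up to polylogarithmic factors, the space complexity is $ms/\ell$
for one pass in adversarial order. It is $ks+m/(\ell s)$ for one or
polylogarithmically many passes over a random-order stream of known length. If
$\gamma<1$, it is $ks+m/\ell$ for two or polylogarithmically many passes in
adversarial order. These results assume constant signal probability, sparse
noise and at least logarithmic $s$ and $\ell$. The lower bounds also need $k$ to
exceed a constant, and the two sides to be a constant factor larger than $k\ell$
and $ks$. In particular, if left clusters of logarithmic size are allowed, then
for one adversarial pass it is optimal, up to logarithmic factors, to store the
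whole graph.
\end{abstract}

\section{Introduction}

A log of interactions between users and items defines a bipartite graph.
Biclustering asks for groups of items together with the groups of users who
favor them. Often there are very many users, while the item groups are few and
small. One would then like to find the item groups in memory proportional to
their total size.

Neumann and Miettinen~\cite{NM} achieved this in a planted random graph model.
Their greedy algorithm makes one pass and stores $O(ks)$ words, where $k$ is the
number of clusters and $s$ bounds the size of a right-side cluster. It even
finds clusters that are supported by only logarithmically many of the $m$
left-side vertices. However, it needs the edges of each left-side vertex to
arrive consecutively. In a log, the actions of different users are interleaved,
and the conclusion of~\cite{NM} proposes such edge streams for future work.

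\subsection*{Our Contributions}
We prove lower bounds for edge streams and give algorithms that match them up to
polylogarithmic factors. Let $\ell$ be a lower bound on the sizes of the left
clusters, and suppose that distinct right clusters differ in at least $\gamma s$
vertices. Under the parameter conditions of Theorems~\ref{thm:lower}
and~\ref{thm:upper}, the picture is as follows.

\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Stream & Passes & Space & Separation\\
\midrule
edges, adversarial order & $1$ & $\tilde\Theta(ms/\ell)$ & $0<\gamma<2$\\
edges, adversarial order & $2$ to polylog & $\tilde\Theta(ks+m/\ell)$ & $0<\gamma<1$\\
edges, random order, known length & $1$ to polylog & $\tilde\Theta(ks+m/(\ell s))$ & $0<\gamma<2$\\
\bottomrule
\end{tabular}
\end{center}

Thus a second pass saves a factor of $s$ and a random order saves another one,
until the output size $ks$ is reached. Neither removes the dependence on
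$m/\ell$. The lower bounds hold for every permitted noise level, including zero,
and for unbounded running time. For $1\le\gamma<2$ and several adversarial
passes, our bounds leave a gap of at most $\tO(s)$.

The random-order lower bound is the main technical step. A hybrid argument that
bounds the effect of one vertex by the square root of its information cost would
lose a factor of $\ell$. We avoid the square root by taking the common clusters
to be the rows of a grid and the rare clusters to be its columns or its
diagonals. The distributions of memory states then satisfy a product identity,
which makes the effect of a vertex \emph{linear} in its information cost. The
identity requires cutting the stream at every potential edge of that vertex in
the grid. We show that even a multi-pass algorithm cannot concentrate its
information at these cuts.

\medskip\noindent\textbf{Outline of the Paper.}
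Section~\ref{sec:prelim} defines the problem and states the theorems. The
algorithms are in Section~\ref{sec:alg} and the lower bounds are in
Section~\ref{sec:lower}. Section~\ref{sec:related} covers earlier work, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Planted Biclusters in Edge Streams}
Let $U=[m]$ and $V=[n]$ be the two sides of the graph, and put
$\lambda=\ln(mn)$. A \emph{planting} consists of a partition $U_1,\dots,U_k$ of
$U$ and of sets $V_1,\dots,V_k\subseteq V$, which may overlap. For $u\in U_i$,
the pair $(u,v)$ is an edge with probability $p$ if $v\in V_i$ and with
probability $q$ otherwise, independently for all pairs. Fix a constant
$\gamma\in(0,2)$. The planting is \emph{admissible} if
\[
|U_i|\ge\ell,\qquad |V_i|\le s,\qquad |V_i\triangle V_j|\ge\gamma s
\qquad\text{for all } i\ne j.
\]
Throughout, $K$ is a sufficiently large constant depending on $\gamma$, and we
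assume
\begin{equation}\label{eq:cond}
1/2\le p\le0.99,\qquad 0\le q\le\min\{s/n,\,1/4\},\qquad s,\ell\ge K\lambda .
\end{equation}
Hidden constants may depend on $\gamma$, and a tilde hides powers of $\lambda$.

An algorithm knows $m,n,k,s,\ell,p,q$ and $\gamma$. It makes $P$ passes over the
edges, which have the same order in every pass. An \emph{adversarial} order may
be randomized and may depend on the planting and the graph, but not on the coins
of the algorithm. A \emph{random} order is a uniform permutation of the edges;
in this case the number of edges is written to the memory before the first pass.
The algorithm \emph{recovers the clusters} if, for every admissible planting
(and every adversary), it outputs $\{V_1,\dots,V_k\}$ with probability at least
$2/3$. It has $S\ge\lambda$ bits of memory and computes its output from its
final state. In the lower bounds it also has free access to a random tape.

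\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:cond}, $n\ge2ks$ and $m\ge Kk\ell$. Every algorithm that
recovers the clusters has $S=\Omega(ks)$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item For one pass in adversarial order and $k\ge3$, we have
$S=\Omega(ms/\ell)$. If $\ell\le qm/16$, then $S=\Omega(qnm/\ell)$ holds even
under the promise that the $V_i$ are pairwise disjoint.
\item For $P$ passes in adversarial order, $k\ge5$ and $\gamma<1$, we have
$S=\Omega(m/(P\ell))$.
\item Let $r$ be the least integer with $2(1-1/r)>\gamma$. For $P$ passes in
random order and $k\ge2r$, we have $S=\Omega(m/(P\ell s\lambda))$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:cond}. The clusters can be recovered with probability at least
$1-1/(mn)$ using
\begin{enumerate}[label=(\alph*)]
\item $\tO(ms/\ell)$ bits and one pass in adversarial order,
\item $\tO(ks+m/\ell)$ bits and two passes in adversarial order, or
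\item $\tO(ks+m/(\ell s))$ bits and one pass in random order.
\end{enumerate}
\end{theorem}

We compare these conditions with Theorem~1 of~\cite{NM}. That theorem has the
same range of $p$. It assumes $q\le K_1ps/n$, clusters of size $\Omega(\log n)$
and separation $K_4s$, and its proof permits any $K_4$ above a threshold
slightly larger than~$1$. All right clusters in our hard instances have size
$s-O(1)$. Hence Theorem~\ref{thm:lower}(a) and~(c) apply to graphs on which the
algorithm of~\cite{NM} succeeds under vertex arrivals. Part~(b) needs a smaller
separation, but $\tO(ks)$ bits still suffice there under vertex arrivals (see
the remark in Section~\ref{sec:warm}).

With high probability the graph has $O(ms)$ edges. For $\ell=\Theta(\lambda)$,
the bound in Theorem~\ref{thm:lower}(a) is therefore within a factor
$O(\lambda^2)$ of the cost of storing all of them. If $q=\Theta(s/n)$ and
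$\ell\le qm/16$, this is already true for disjoint right clusters.

\subsection{Distances Between Distributions}
Information is measured in nats. For $\mu\in[0,1]$ we write $\mu(1)=\mu$ and
$\mu(0)=1-\mu$. For distributions on a finite set, $\TV$ is the total variation
distance and
\[
\Delta(\cP,\cQ)=\|\sqrt{\cP}-\sqrt{\cQ}\|_2^2=2-2\sum_z\sqrt{\cP(z)\cQ(z)} .
\]
We use the standard facts that $\Delta$ is convex in each argument, that
$\Delta\le\KL$, and that $\TV\le\sqrt{\KL/2}$ (Pinsker's inequality). For a
function $g$ with values in $[0,1]$, the Donsker--Varadhan inequality and
$e^g\le1+2g$ give
\begin{equation}\label{eq:dv}
\E_{\cP}\,g\le\KL(\cP\|\cQ)+\ln\E_{\cQ}\,e^g\le\KL(\cP\|\cQ)+2\,\E_{\cQ}\,g .
\end{equation}
The next lemma is due to Jayram~\cite{Jay}. We include its short proof.

\begin{lemma}\label{lem:jayram}
Let $A$ be a finite set and let $\cQ_B$, $B\subseteq A$, be distributions with
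$\cQ_B\cQ_{B'}=\cQ_\emptyset\cQ_{B\cup B'}$ pointwise for all disjoint $B,B'$.
Then $\Delta(\cQ_\emptyset,\cQ_A)\le4\sum_{v\in A}\Delta(\cQ_\emptyset,\cQ_{\{v\}})$.
\end{lemma}
\begin{proof}
Put $y_B=\sqrt{\cQ_B}-\sqrt{\cQ_\emptyset}$. The hypothesis gives
$\|y_B-y_{B'}\|=\|y_{B\cup B'}\|$ for disjoint $B,B'$. Consider a partition of
$A$ into an even number $t$ of possibly empty parts $B_i$. We have
$\sum_{i<j}\|y_{B_i}-y_{B_j}\|^2\le t\sum_i\|y_{B_i}\|^2$, and a random perfect
matching of the parts contains each pair with probability $1/(t-1)$. So we can
merge the parts in pairs while increasing $\sum_i\|y_{B_i}\|^2$ by a factor of
at most $t/(t-1)$. Start with the singletons, padded by empty sets to a power of
two, and merge until one part remains. The total factor is at most
$\prod_{i\ge1}(1-2^{-i})^{-1}<4$.
\end{proof}

In general $\TV$ can be of order $\sqrt\Delta$. For mixtures that satisfy a
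product identity, the square root disappears.

\begin{lemma}\label{lem:product}
Let $\cP_1,\dots,\cP_r,\cQ_1,\dots,\cQ_r$ be distributions with
$\prod_i\cP_i=\prod_i\cQ_i$ pointwise. Then for every distribution $\cP_0$,
\[
\TV\Big(\frac1r\sum_{i=1}^r\cP_i,\ \frac1r\sum_{i=1}^r\cQ_i\Big)
\le2\sum_{i=1}^r\Delta(\cP_i,\cP_0).
\]
\end{lemma}
\begin{proof}
Fix a point $z$. Let $\mathrm{AM},\mathrm{GM},\mathrm{HM}$ be the arithmetic,
geometric and harmonic means of $x_i=\cP_i(z)$, $1\le i\le r$, and let
$a=\min_i x_i$ and $b=\max_i x_i$. By the hypothesis,
$\frac1r\sum_i\cQ_i(z)\ge\mathrm{GM}$. Hence the left-hand side is at most the
sum of $\mathrm{AM}-\mathrm{GM}$ over all $z$.

We use the classical bound $\mathrm{AM}-\mathrm{GM}\le(\sqrt b-\sqrt a)^2$
(cf.~\cite{SM}). It is clear if $a=0$. Otherwise $(x_i-a)(b-x_i)\ge0$ gives
$x_i+ab/x_i\le a+b$, and averaging yields
\[
\mathrm{AM}-\mathrm{GM}\le\mathrm{AM}-\mathrm{HM}
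\le a+b-\mathrm{HM}-ab/\mathrm{HM}\le a+b-2\sqrt{ab}.
\]
Finally, $(\sqrt b-\sqrt a)^2\le2\sum_i(\sqrt{x_i}-\sqrt{\cP_0(z)})^2$. Summing
over $z$ proves the lemma.
\end{proof}

\section{Recovering the Right Clusters}\label{sec:alg}

We prove Theorem~\ref{thm:upper}. As in~\cite{NM}, the algorithms group similar
left-side vertices and then threshold the neighbor counts of each group. Let $C$
be a large constant and $h=\lceil C\lambda\rceil$. We choose $K$ so that
$s,\ell\ge2h$.

\subsection{Comparing Vertices and Thresholding}
A \emph{$\rho$-sample} of $u\in U$ is the indicator vector of the neighbors that
remain when each edge of $u$ is kept independently with probability $\rho$.

\begin{lemma}\label{lem:test}
Each of the following statements fails with probability at most $(mn)^{-10}$.
\begin{enumerate}[label=(\roman*)]
\item A $\rho$-sample of a fixed vertex has at most $4\rho s+h$ ones.
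\item Let $y$ be a $\rho$-sample of $u\in U_i$ and $y'$ an independent
$\rho'$-sample of $u'\in U_j$, where $u\ne u'$ and $\rho\rho's\ge h$. Then
\[
D=(p+q)\Big(\frac{|y|}{\rho}+\frac{|y'|}{\rho'}\Big)-2pqn
-\frac{2\langle y,y'\rangle}{\rho\rho'}
\]
is within $\gamma s/100$ of $(p-q)^2|V_i\triangle V_j|$.
\item Take $\rho$-samples of $h$ fixed vertices of $U_i$, where $\rho\ge1/2$.
Then $V_i$ is the set of vertices that occur in at least $\rho h(p+q)/2$ of
them.
\end{enumerate}
\end{lemma}
\begin{proof}
Expected degrees are at most $ps+qn\le2s$, so (i) is a Chernoff bound.

For (ii), let $\mu,\mu'\in\{p,q\}$ be the probabilities of the edges $(u,v)$ and
$(u',v)$. Since $\mu^2=(p+q)\mu-pq$, and likewise for $\mu'$, the vertex $v$
contributes $(\mu-\mu')^2$ to $\E D$. Thus $\E D=(p-q)^2|V_i\triangle V_j|$. The
three counts in $D$ are sums of independent Bernoulli variables with means at
most $2\rho s$, $2\rho's$ and $2\rho\rho's$. By Bernstein's inequality, each of
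the corresponding terms of $D$ is within $\gamma s/300$ of its mean, except with
probability $2e^{-\Omega(\rho\rho's)}$.

For (iii), the count of each $v\in V$ has mean $\rho hp$ or $\rho hq$. Both are
at distance at least $h/16$ from the threshold. Apply Hoeffding's inequality and
a union bound over $v$.
\end{proof}

To \emph{compare} two vertices, we declare them to be in the same cluster if
they are equal or if $D<\gamma s/32$. Since $(p-q)^2\ge1/16$, this is correct
under~(ii), even if $D$ is computed with a further error of $\gamma s/100$. In
each algorithm below we take a union bound over \emph{all} vertices and pairs of
vertices, so it does not matter that comparisons are chosen adaptively.

\subsection{Warm Up: Adversarial Order}\label{sec:warm}
\emph{One Pass.} Select each $u\in U$ independently with probability $2h/\ell$
and store all edges of the selected vertices. By Chernoff bounds, $O(hm/\ell)$
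vertices are selected, and at least $h$ of them lie in each cluster. Group them
by comparisons with $\rho=\rho'=1$. Then apply Lemma~\ref{lem:test}(iii) to the
$h$ lowest-numbered vertices of each group, which we call its
\emph{representatives}. When all comparisons are correct, the representatives
are determined by the selection and the planting. So (iii) is only needed for
sets of vertices that are independent of the graph. The space is
$\tO(ms/\ell)$.

\emph{Two Passes.} Select vertices in the same way. In the first pass, keep for
each selected $u$ only its degree and a linear sketch of its neighborhood vector
$x_u$. For constant $\varepsilon$, the sketch of Alon, Matias and
Szegedy~\cite{AMS} takes $\tO(1)$ bits, including its seed, and estimates
$\|x_u-x_{u'}\|_2^2$ within a factor $1\pm\varepsilon$, except with probability
$(mn)^{-10}$. We have
$2\langle x_u,x_{u'}\rangle=|x_u|+|x_{u'}|-\|x_u-x_{u'}\|_2^2$, and degrees are
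at most $5s$. Hence $\varepsilon=\gamma/1000$ suffices for the comparisons. The
second pass stores the edges of the $kh$ representatives. The space is
$\tO(m/\ell+ks)$.

\emph{Remark.} Under vertex arrivals, one can compare each arriving vertex with
one stored vertex per cluster and keep a reservoir sample of $h$ vertices per
cluster. So $\tO(ks)$ bits suffice in that model for every constant $\gamma>0$.

\subsection{Random Order}
In a random order, a fraction $\tO(1/s)$ of the stream reveals whether a vertex
belongs to a known cluster. We can therefore reuse the same memory for about $s$
batches of vertices.

Give the edges independent uniform time stamps in $[0,1]$ and sort them by these
stamps. Knowing the number of edges, the algorithm can simulate any fixed
partition of $[0,1]$ into windows: it draws the number of edges in each window
from the appropriate binomial distribution. The edges of $u$ in a window of
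length $\rho$ form a $\rho$-sample of $u$. Put
\[
J=\lceil\log_2(m/\ell)\rceil,\qquad \rho=\frac1{4(J+1)},\qquad
B=\lfloor\rho^2s/h\rfloor,\qquad \pi_j=2h\min\{2^j/m,\,1/\ell\}.
\]
If $B=0$, then $s=O(\lambda^3)$ and the one-pass algorithm above has the claimed
space. Otherwise split $U$ into $B$ batches of size at most $\lceil m/B\rceil$.

The algorithm maintains a list of \emph{found} clusters. For each it stores the
names of $h$ representatives and a $\rho$-sample of one of them, the
\emph{anchor}. The interval $[0,1/2]$ is divided into phases $j=0,\dots,J$ of
length $2\rho$. Phase $j$ has three steps.
\begin{enumerate}
\item Use one window of length $\rho/B$ for each batch. Before the window,
select each vertex of the batch independently with probability $\pi_j$. Record
the edges of the selected vertices in the window and compare these vertices with
all anchors. Keep the names of those that match no anchor as \emph{candidates},
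and discard the recorded edges.
\item In the remaining window of length $\rho$, record the edges of all
candidates. Group the candidates by comparing them with each other.
\item Each group of size at least $h$ becomes a found cluster. Its $h$
lowest-numbered vertices are its representatives, and the sample of the first
one from Step~2 is its anchor. Discard all other data of the phase.
\end{enumerate}
During $[1/2,1]$, record the edges of all representatives. At the end, apply
Lemma~\ref{lem:test}(iii) to these $1/2$-samples.

\emph{Correctness.} We have $\rho\cdot(\rho/B)\cdot s\ge h$ and there are $O(s)$
windows. So we may assume that Lemma~\ref{lem:test}(i) and~(ii) hold for all
vertices and all relevant windows. By Chernoff bounds, we may also assume that
phase $j$ selects at least $h$ vertices of $U_i$ if $\pi_j|U_i|\ge2h$, and at
most $8h$ if $\pi_j|U_i|\le4h$. A cluster is found in the first phase that
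selects at least $h$ of its vertices. Since $\pi_J|U_i|\ge2h$, every cluster is
found. The representatives are again determined by the selections and the
planting, so the final thresholding is correct.

\emph{Space Usage.} If $U_i$ is not found before phase $j\ge1$, then
$\pi_j|U_i|\le2\pi_{j-1}|U_i|<4h$. Also $\pi_0|U_i|\le2h$. Thus each phase has
at most $8hk$ candidates, and candidates, anchors and representatives take
$\tO(ks)$ bits in total. With high probability, each batch has
$O(\pi_J\lceil m/B\rceil+h)=\tO(m/(\ell s)+1)$ selected vertices. For each of
them, Step~1 records $O(\rho s/B+h)=\tO(1)$ edges. This proves
Theorem~\ref{thm:upper}.

\section{Lower Bounds}\label{sec:lower}

The bound $\Omega(ks)$ is the counting argument of~\cite[Proposition~2]{NM}.
Take $k$ disjoint blocks of $2s$ right-side vertices and let $V_i$ be a uniform
$s$-subset of the $i$-th block. There are at least $2^{ks}$ equally likely
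answers, and for a fixed random tape there are at most $2^S$ outputs.

Each construction below has a constant number $k_0\le k$ of clusters. To reach
exactly $k$, we add $k-k_0$ fixed clusters, each with $\ell$ left-side and $s$
right-side vertices of its own. The edges of these left-side vertices are
independent of everything else. At least $m/2$ left-side and $n/2+k_0s$
right-side vertices remain. From now on, $U$ and $m$ refer to the remaining
left-side vertices, which changes the bounds only by constant factors.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
We hide one vertex $v^*$ that belongs to exactly one of two rare clusters. The
edges that decide between them arrive early, in a part of the stream whose
distribution does not depend on $v^*$.

\emph{The Clusters.} Take disjoint sets $W,Q_1,Q_2,Q_3\subseteq V$ with $|W|=w$.
For the two claims we use the following parameters:
\[
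\begin{array}{lllll}
\text{first claim:}&\mu=p,&w=\lfloor(1-\gamma/2)s\rfloor,&|Q_i|=s-w,&W_0=W;\\
\text{second claim:}&\mu=q,&w=\lfloor n/2\rfloor,&|Q_i|=s-1,&W_0=\emptyset.
\end{array}
\]
For $v^*\in W$ and $b\in\{2,3\}$, let
\[
V_1=Q_1\cup W_0,\qquad V_b=Q_b\cup W_0\cup\{v^*\},\qquad
V_{5-b}=Q_{5-b}\cup(W_0\setminus\{v^*\}).
\]
These sets have size at most $s$ and differ pairwise in at least
$2|Q_i|\ge\gamma s$ vertices. In the second case they are disjoint. Put
$\beta=2\ell/m$ and $\eta=4\beta/\min\{\mu,1-\mu\}$. In both cases the
assumptions give $\eta\le1$.

\emph{The Stream.} Draw the following independently: a uniform $v^*\in W$, a
uniform $b\in\{2,3\}$, matrices $X,Y\in\{0,1\}^{U\times W}$ with independent
entries of means $\mu$ and $1/2$, respectively, and a set $R$ that contains each
$u\in U$ independently with probability $\eta$. Each $u$ now receives a cluster
label $L_u$. If $u\notin R$ or $Y_{uv^*}=0$, then $L_u=1$. Otherwise let
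$x=X_{uv^*}$ and, independently for each $u$, set
\[
L_u=b\ \text{ with probability }\frac{2\beta\,p(x)}{\eta\,\mu(x)},\qquad
L_u=5-b\ \text{ with probability }\frac{2\beta\,q(x)}{\eta\,\mu(x)},
\]
and $L_u=1$ with the remaining probability, which is nonnegative by the choice
of $\eta$.

The first part of the stream lists the pairs $(u,v)$ with $X_{uv}=Y_{uv}=1$. For
the second part, each pair $(u,v)\in U\times W$ with $Y_{uv}=0$ independently
becomes an edge. Its probability is $\mu$ if $v\ne v^*$, and it is
$\mu'=\mu+2\beta(p+q-2\mu)$ if $v=v^*$. Here $\mu'\in[0,1]$ because
$|\mu'-\mu|\le2\beta$. The second part also contains all edges outside
$U\times W$, drawn from the model according to the labels. Both parts are in
lexicographic order. Note that the second part can be generated from
$(Y,v^*,L)$ without knowing $b$.

\begin{lemma}\label{lem:valid}
The labels are independent and equal $1,2,3$ with probabilities
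$1-2\beta,\beta,\beta$. Given $(v^*,b,L)$, the graph follows the planted model.
The law of $(Y,v^*,L)$ does not depend on $b$.
\end{lemma}
\begin{proof}
Fix $v^*$ and $b$. By construction,
$\Prob(L_u=b,X_{uv^*}=x)=\beta p(x)$ and
$\Prob(L_u=5-b,X_{uv^*}=x)=\beta q(x)$, and both labels imply $Y_{uv^*}=1$. So
$(u,v^*)$ is an edge with conditional probability $p$ and $q$, respectively. The
probability that $L_u=1$ and $(u,v^*)$ is an edge equals
$\mu/2-\beta(p+q)+\mu'/2=(1-2\beta)\mu$, as required. Different vertices $u$ are
independent. The other pairs in $U\times W$ are edges with probability $\mu$,
independently of each other and of everything at $v^*$. Finally, given
$Y_{uv^*}=1$, the labels $2$ and $3$ both have probability $2\beta$.
\end{proof}

By a Chernoff bound, the planting is admissible with probability at least
$0.99$. A correct output together with $v^*$ determines $b$. Fix the random tape
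so that $b$ is determined correctly with probability at least $0.6$. Let $M$ be
the memory state after the first part; it is a function of $(X,Y)$. Let $\cP_b$
be the law of $(M,Y,v^*,L)$ for a given $b$. Then $\TV(\cP_2,\cP_3)\ge0.2$.

Let $\cQ$ be the law obtained by drawing $(Y,v^*,L)$ as above and then drawing
$M$ from its law given $Y$ alone. By Lemma~\ref{lem:valid}, $\cQ$ does not
depend on $b$. Fix $b$. The labels depend on $X$ only through the entries in
$A=R\times\{v^*\}$, and $(R,v^*)$ is independent of $(X,Y)$. Hence
\[
\KL(\cP_b\|\cQ)=I(M;L\mid Y,v^*)\le I(M;X_A\mid Y,v^*,R).
\]
Order the entries of $X$. As they are independent, the chain rule gives
$I(M;X_A\mid Y)\le\sum_{e\in A}I(M;X_e\mid X_{<e},Y)$ for each fixed $A$. Every
entry lies in $A$ with probability $\eta/w$. Therefore, as in Shearer's lemma,
\[
\KL(\cP_b\|\cQ)\le\frac\eta w\,I(M;X\mid Y)\le\frac{\eta S}{w}.
\]
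Pinsker's inequality and the triangle inequality give
$0.2\le2\sqrt{\eta S/(2w)}$, so $S\ge w/(50\eta)$. In the first case,
$w=\Omega(s)$ and $\eta\le800\ell/m$. In the second, $w=\Omega(n)$ and
$\eta=8\ell/(qm)$. This proves both claims.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
We use the following theorem of Razborov~\cite{Raz}. Let $N=4a-1$, and let Alice
and Bob hold $a$-element sets $x,y\subseteq[N]$ with $|x\cap y|\le1$. Then
deciding whether $x\cap y=\emptyset$ with error at most $1/3$ takes $\Omega(N)$
bits of communication, even with public coins.

Choose the largest $a$ with $2N\ell\le m$, so that $a\ge2$. Split $U$ into $2N$
blocks of size at least $\ell$, and number the blocks by a public uniform
permutation of $[2N]$. Fix disjoint $a$-element sets
$x',y'\subseteq[2N]\setminus[N]$ and disjoint sets
$A_0,A_1,A_2,B_0,B_1\subseteq V$ of size $\lfloor s/2\rfloor$. Draw a public
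uniform $c\in\{1,2\}$. Block $t$ gets a label $(i,j)$ and the right cluster
$A_i\cup B_j$. Here $i=c$ if $t\in x$, $i=3-c$ if $t\in x'$, and $i=0$
otherwise; and $j=1$ if $t\in y\cup y'$, and $j=0$ otherwise.

Alice can generate all edges into $A_0\cup A_1\cup A_2$, and Bob can generate
the rest. They simulate the algorithm with $O(PS)$ bits of communication. They
accept if its output contains $A_c\cup B_1$ but not $A_{3-c}\cup B_1$.

If $|x\cap y|=1$, then the labels that occur are exactly $(0,0)$, $(1,0)$,
$(2,0)$, $(0,1)$ and $(c,1)$. Distinct clusters differ in at least
$s-1\ge\gamma s$ vertices. So the planting is admissible, and the players accept
with probability at least $2/3$. If $x\cap y=\emptyset$, then the labels are a
uniform arrangement of $a$ copies of $(1,0)$, $a$ copies of $(2,0)$, $2a$ copies
of $(0,1)$ and $2N-4a$ copies of $(0,0)$. The stream is then independent of $c$,
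so the players accept with probability at most $1/2$. A constant number of
repetitions decides disjointness. Hence $PS=\Omega(N)=\Omega(m/\ell)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(c)}
\emph{The Clusters.} Take $r^2$ disjoint \emph{cells} of $\lfloor s/r\rfloor$
right-side vertices, indexed by $(i,j)\in\mathbb Z_r^2$. Let $W$ be their union
and $d=|W|\le rs$. Grouping the cells by the value of $i$, of $j$ and of $i+j$
gives three partitions $\cF_0,\cF_1,\cF_2$ of $W$ into $r$ sets of size at most
$s$. Any two of these $3r$ sets share at most one cell, so they differ in at
least $2(r-1)\lfloor s/r\rfloor\ge\gamma s$ vertices.

The \emph{type} $\tau_u\subseteq W$ of $u\in U$ is its right cluster. For
$g\in\{1,2\}$ and $\theta\in[0,1/2]$, draw the types independently: $\tau_u$ is
a uniform member of $\cF_g$ with probability $\theta$, and a uniform member of
$\cF_0$ otherwise. Let $\alpha_g(\theta)$ be the probability that the algorithm
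outputs $\cF_0\cup\cF_1$. For $\theta_0=2r\ell/m\le1/2$, each of the $2r$ types
is expected to occur at least $2\ell$ times. So the planting is admissible with
probability at least $0.99$, and
\begin{equation}\label{eq:gap}
\alpha_1(\theta_0)\ge0.6,\qquad\alpha_2(\theta_0)\le0.4,\qquad
\alpha_1(0)=\alpha_2(0).
\end{equation}
We will bound the derivatives of $\alpha_1$ and $\alpha_2$.

\emph{The Stream.} An additional pass can count the edges. After increasing $P$
and $S$ by constant factors, we may thus assume that this number is not given.
Generate the random order by permuting all vertex pairs and deleting the
non-edges. Fix the random tape, and fix the presence and the position of every
pair outside $U\times W$. These are independent of the types, and the bounds
below hold for each way of fixing them.

Call the $T=md$ pairs in $U\times W$ \emph{slots}. They appear in a uniform
order $\sigma=(\sigma_1,\dots,\sigma_T)$. Let $X_t$ indicate whether $\sigma_t$
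is an edge. A slot $(u,v)$ is a \emph{signal slot} if $v\in\tau_u$. Given
$\sigma$ and $\tau$, the $X_t$ are independent, with mean $p$ for signal slots
and mean $q$ for the others. Step $t$ of a pass processes slot $t$ and the fixed
edges between it and the previous slot; step $T$ also finishes the pass.

Let $Z_t$ be the vector of the $P$ memory states after step $t$, one for each
pass, and let $Z_0$ be the vector of states at the starts of the passes. Each
$Z_t$ has entropy at most $PS$, and for $t\ge1$ it is a function of
$(t,Z_{t-1},\sigma_t,X_t)$. We can apply these functions to any vector of
states. For fixed $\sigma$ and $\tau$, let $E_{a,b}(z,z')$ be the event that
steps $a,\dots,b$, started from $z$, lead to $z'$. It depends only on
$X_a,\dots,X_b$. Denote its probability by $\kappa_{a,b}(z,z')$. For $a=b+1$,
the event just says that $z=z'$.

Consider cuts $0=c_0\le c_1\le\dots\le c_e=T$ and vectors $z_0,\dots,z_e$. Call
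the vectors \emph{consistent} if $z_0$ consists of the initial state followed by
the first $P-1$ entries of $z_e$. Inconsistent vectors never occur at the cuts.
For consistent ones, induction over the passes and segments gives
\begin{equation}\label{eq:rect}
\{Z_{c_j}=z_j\text{ for all }j\}=\bigcap_{j=1}^eE_{c_{j-1}+1,c_j}(z_{j-1},z_j).
\end{equation}
Given $\sigma$ and $\tau$, the events on the right are independent.

Let $t_1<\dots<t_d$ be the positions of the slots of $u$, and let
$t_{d+1}=T+1$. Define
\[
\Pi_u=(Z_0,Z_{t_1-1},\dots,Z_{t_d-1},Z_T),\qquad
\cost_u(\sigma,\tau)=\sum_{j:\ \sigma_{t_j}\text{ is a signal slot}}I(X_{t_j};\Pi_u),
\]
where the information is computed for fixed $\sigma$ and $\tau$. The output is a
function of $\Pi_u$. We first show that the total cost is small.

\begin{lemma}\label{lem:cost}
For every $\tau$, we have
$\E_\sigma\sum_u\cost_u(\sigma,\tau)\le11\,PSd\,(1+\ln T)$.
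\end{lemma}
\begin{proof}
First fix $\sigma$. For $a\le b$, consider the law of $X_a$ conditioned on
$E_{a,b}(z,z')$, and its divergence from the unconditioned law of $X_a$. Let
$f(a,b)\ge0$ be this divergence evaluated at $(z,z')=(Z_{a-1},Z_b)$.
By~\eqref{eq:rect}, that conditional law is the posterior of $X_a$ given the
states at any sequence of cuts in which $a-1$ and $b$ are consecutive. This has
two consequences. The first is
\begin{equation}\label{eq:info}
I(X_{t_j};\Pi_u)=\E f(t_j,t_{j+1}-1).
\end{equation}
The second is that $\E f(a,b)$ is the expected logarithm of the ratio of the
posterior to the prior at the true value of $X_a$. By Bayes' rule,
\[
\E f(a,b)=\E\ln\kappa_{a+1,b}(Z_a,Z_b)-\E\ln\kappa_{a,b}(Z_{a-1},Z_b).
\]
The sum over $a$ telescopes. Since $\Prob(Z_0=z,Z_b=z')\le\kappa_{1,b}(z,z')$,
we get for every $b$ that
\begin{equation}\label{eq:tele}
\sum_{a\le b}\E f(a,b)=\E\ln\frac1{\kappa_{1,b}(Z_0,Z_b)}\le H(Z_0,Z_b)\le2PS.
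\end{equation}

Now let $\sigma$ be random. By~\eqref{eq:info} and~\eqref{eq:tele} with $b=T$,
the last slots of all vertices contribute at most $2PS$ to the total cost. We
charge every other slot to the next slot of the same vertex. For $1\le b<T$ and
$u\in U$, let $a$ be the position of the last slot of $u$ among the first $b$
slots. Put $\varphi_b(u)=f(a,b)$ if this slot exists and is a signal slot, and
put $\varphi_b(u)=0$ otherwise. Let $u_t$ be the left endpoint of $\sigma_t$.
Then
\[
\E_\sigma\sum_u\cost_u(\sigma,\tau)\le2PS+\sum_{b=1}^{T-1}\E\,\varphi_b(u_{b+1}).
\]
Both values of a signal bit have probability at least $0.01$, so
$0\le\varphi_b\le\ln100<5$. Also $\E\sum_u\varphi_b(u)\le2PS$
by~\eqref{eq:tele}.

Let $\cH_b=(\sigma_t,X_t)_{t\le b}$. The function $\varphi_b$ is determined by
$\cH_b$ and $Z_0$. Given $\cH_b$ alone, the next slot is uniform among the $T-b$
remaining ones, so each value of $u_{b+1}$ has probability at most $d/(T-b)$.
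Apply~\eqref{eq:dv} to $\varphi_b/5$, where $\cP$ is the law of $u_{b+1}$ given
$(\cH_b,Z_0)$ and $\cQ$ is its law given $\cH_b$. Taking expectations gives
\[
\E\,\varphi_b(u_{b+1})\le5\,I(u_{b+1};Z_0\mid\cH_b)+\frac{4PSd}{T-b}.
\]
By the chain rule, the information terms satisfy
$\sum_bI(u_{b+1};Z_0\mid\cH_b)\le I(\cH_T;Z_0)\le PS$. The expected total cost
is therefore at most $7PS+4PSd(1+\ln T)$.
\end{proof}

Next, we show that giving a vertex a rare type has an effect that is linear in
its cost.

\begin{lemma}\label{lem:switch}
Fix $\sigma$, a vertex $u$ and the types $\tau_{-u}$ of all other vertices. For
$A\subseteq W$, let $\cP_A$ be the law of $\Pi_u$ when $\tau_u=A$. Then for
$g\in\{1,2\}$,
\[
\TV\Big(\frac1r\sum_{A\in\cF_0}\cP_A,\ \frac1r\sum_{A\in\cF_g}\cP_A\Big)
\le800\sum_{A\in\cF_0}\cost_u\big(\sigma,(\tau_{-u},A)\big).
\]
\end{lemma}
\begin{proof}
The first segment between the cuts of $\Pi_u$ contains no slot of $u$, and each
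other segment contains exactly one. By~\eqref{eq:rect}, there are nonnegative
functions $\psi,\psi_v^+,\psi_v^-$, which do not depend on $A$, such that
pointwise
\begin{equation}\label{eq:factor}
\cP_A=\psi\prod_{v\in A}\psi_v^+\prod_{v\in W\setminus A}\psi_v^- .
\end{equation}
For every partition $\cF$ of $W$ into $r$ sets, it follows that
$\prod_{A\in\cF}\cP_A=\psi^r\prod_v\psi_v^+(\psi_v^-)^{r-1}$. This does not
depend on $\cF$. By Lemma~\ref{lem:product}, the distance in the statement is at
most $2\sum_{A\in\cF_0}\Delta(\cP_A,\cP_\emptyset)$.

Fix $A\in\cF_0$. By~\eqref{eq:factor}, the distributions
$\cQ_B=\cP_{A\setminus B}$ satisfy the hypothesis of Lemma~\ref{lem:jayram}.
Hence
$\Delta(\cP_A,\cP_\emptyset)\le4\sum_{v\in A}\Delta(\cP_A,\cP_{A\setminus\{v\}})$.
For $v\in A$, let $t$ be the position of $(u,v)$, and let $\cP^x$ be the law of
$\Pi_u$ given $\tau_u=A$ and $X_t=x$. Then $\cP_A=\sum_xp(x)\cP^x$ and
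$\cP_{A\setminus\{v\}}=\sum_xq(x)\cP^x$. Using convexity, $\Delta\le\KL$ and
$q(x)\le100\,p(x)$, we obtain
\[
\Delta(\cP_A,\cP_{A\setminus\{v\}})\le\sum_xq(x)\,\KL(\cP^x\|\cP_A)
\le100\,I(X_t;\Pi_u),
\]
where the information is computed for $\tau_u=A$. Summing over $v$ and $A$
proves the lemma.
\end{proof}

It remains to combine the two lemmas. The types are independent. So
$\alpha_g'(\theta)$ is the sum over $u$ of the change in the output probability
when $\tau_u$ is switched from a uniform member of $\cF_0$ to a uniform member
of $\cF_g$, while the other types keep their law. Lemma~\ref{lem:switch} bounds
this change. For $\theta\le1/2$, each $A\in\cF_0$ is the type of $u$ with
probability at least $1/(2r)$. With Lemma~\ref{lem:cost} we get
\[
|\alpha_g'(\theta)|
\le800\sum_u\E\sum_{A\in\cF_0}\cost_u\big(\sigma,(\tau_{-u},A)\big)
\le1600\,r\,\E\sum_u\cost_u(\sigma,\tau)=O(r^2PSs\lambda).
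\]
Here the expectations also average over the random tape and the pairs that we
fixed. By~\eqref{eq:gap}, one of $\alpha_1,\alpha_2$ changes by at least $0.1$
on $[0,\theta_0]$. Since $\theta_0=2r\ell/m$, we conclude that
$S=\Omega(m/(r^3P\ell s\lambda))$.\qed

\section{Related Work}\label{sec:related}
The closest work is that of Neumann and Miettinen~\cite{NM}. The model, the
question and the scheme of grouping and thresholding are theirs. Their only
space lower bound is the output size $\Omega(ks)$. Yun et al.~\cite{YLP} and
Alistarh et al.~\cite{AIV} study related planted models, also with vertex
arrivals. Hollocou et al.~\cite{HMBL} cluster edge streams while keeping a few
counters for every vertex. We know of no earlier bounds for the problem
of~\cite{NM} under edge arrivals, beyond the output size.

Memory lower bounds are known for detecting a single planted subgraph.
Rashtchian et al.~\cite{RWYZ} treat planted cliques in adversarial edge streams.
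Garg et al.~\cite{GHPS} prove multi-pass bounds for planted bicliques when the
left-side vertices arrive in random order. In those problems, noise hides the
planted vertices. Our instances are easy under vertex arrivals, so our bounds
cannot follow from bounds for that model. Apart from the disjoint case of
Theorem~\ref{thm:lower}(a), they also remain hard without any noise edges.

Random-order lower bounds have been developed for frequency moments and the
needle problem~\cite{CCM,LZ,BGL}, and our proof of Theorem~\ref{thm:lower}(c)
builds on several ideas from this area and from communication complexity.
Equation~\eqref{eq:factor} is the product structure behind the cut-and-paste
lemma of Bar-Yossef et al.~\cite{BJKS}. The second half of the proof of
Lemma~\ref{lem:switch} follows the distributed data processing inequality of
Braverman et al.~\cite{BGM}. Comparing with a stream from which one item is
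absent is inspired by Dinur's work on the random-query model~\cite{Din}.
Inequality~\eqref{eq:tele} is a variant of the bound on multi-pass information
cost for independent inputs in~\cite{BGL}. What we add is the grid construction,
which gives the linear bound in Lemma~\ref{lem:switch}, and the treatment in
Lemma~\ref{lem:cost} of cuts that depend on the vertex and on the permutation.

\section{Conclusion}\label{sec:conclusion}
Recovering rare biclusters in space close to the output size relies on the edges
being grouped by vertex. Without this grouping, the space grows linearly in
$m/\ell$, up to logarithmic factors, in all three models that we considered. Two
cases are not settled. For several adversarial passes and $1\le\gamma<2$, we
only know that the complexity lies between $ks+m/(\ell s)$ and $ks+m/\ell$, up
to polylogarithmic factors. Moreover, Theorem~\ref{thm:lower}(b) and~(c) use
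overlapping right clusters, so disjoint clusters may be easier in those two
models.

\begin{thebibliography}{99}
\small
\bibitem{AIV} D. Alistarh, J. Iglesias and M. Vojnovi\'c. Streaming min-max
hypergraph partitioning. \emph{NIPS}, 2015.
\bibitem{AMS} N. Alon, Y. Matias and M. Szegedy. The space complexity of
approximating the frequency moments. \emph{J. Comput. Syst. Sci.} 58(1), 1999.
\bibitem{BJKS} Z. Bar-Yossef, T.~S. Jayram, R. Kumar and D. Sivakumar. An
information statistics approach to data stream and communication complexity.
\emph{J. Comput. Syst. Sci.} 68(4), 2004.
\bibitem{BGM} M. Braverman, A. Garg, T. Ma, H.~L. Nguyen and D.~P. Woodruff.
Communication lower bounds for statistical estimation problems via a distributed
data processing inequality. \emph{STOC}, 2016.
\bibitem{BGL} M. Braverman, S. Garg, Q. Li, S. Wang, D.~P. Woodruff and
J. Zhang. A new information complexity measure for multi-pass streaming with
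applications. \emph{STOC}, 2024. arXiv:2403.20283.
\bibitem{CCM} A. Chakrabarti, G. Cormode and A. McGregor. Robust lower bounds
for communication and stream computation. \emph{STOC}, 2008.
\bibitem{Din} I. Dinur. Time-space lower bounds for bounded-error computation in
the random-query model. \emph{SODA}, 2024.
\bibitem{GHPS} S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified
approach to memory-sample tradeoffs for detecting planted structures.
arXiv:2603.00770, 2026.
\bibitem{HMBL} A. Hollocou, J. Maudet, T. Bonald and M. Lelarge. A streaming
algorithm for graph clustering. arXiv:1712.04337, 2017.
\bibitem{Jay} T.~S. Jayram. Hellinger strikes back: A note on the multi-party
information complexity of AND. \emph{APPROX-RANDOM}, 2009.
\bibitem{LZ} S. Lovett and J. Zhang. Streaming lower bounds and asymmetric
set-disjointness. \emph{FOCS}, 2023. arXiv:2301.05658.
\bibitem{NM} S. Neumann and P. Miettinen. Biclustering and Boolean matrix
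factorization in data streams. \emph{Proc. VLDB Endow.} 13(10), 2020. Extended
version: arXiv:2012.03138.
\bibitem{RWYZ} C. Rashtchian, D.~P. Woodruff, P. Ye and H. Zhu. Average-case
communication complexity of statistical problems. \emph{COLT}, 2021.
\bibitem{Raz} A.~A. Razborov. On the distributional complexity of disjointness.
\emph{Theor. Comput. Sci.} 106(2), 1992.
\bibitem{SM} O. Shisha and B. Mond. Bounds on differences of means. In
\emph{Inequalities}, Academic Press, 1967.
\bibitem{YLP} S.-Y. Yun, M. Lelarge and A. Proutiere. Streaming, memory limited
algorithms for community detection. \emph{NIPS}, 2014. arXiv:1411.1279.
\end{thebibliography}

\end{document}
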